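\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CoE}{\mathrm{CoE}}
\newcommand{\rt}{\mathrm{rt}}

\title{The Welfare Cost of Polymatroidal Exposure\\ under Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integrator whose capacity constraints cross cannot in general offer its whole supply to a polymatroidal marketplace. It must expose a polymatroid inside the set it can deliver. We ask what the best exposure costs in expected welfare when $n$ divisible slices are sold to agents with independent linear values and a known prior. If the constraints form two laminar hierarchies, the worst-case loss factor lies between $\Omega(n^{1/4})$ and $O((n\log n)^{1/4})$, and the lower bound holds for i.i.d.\ regular values. If the exposure must be the max-flow region of a network, of any size, the worst-case factor rises to $n^{1/3}$ up to a logarithm. More generally, network exposures have exponent $(t-1)/(2t-1)$ for any fixed number $t$ of hierarchies, and exponent $1/2$ when the number is unrestricted. The exposures that beat networks combine random colouring with a truncated counting function. On a unit-capacity market given by a simple bipartite graph of degeneracy $\Delta$, the loss under the worst independent prior lies between $\sqrt\Delta/16$ and $\Delta+1$, and both orders occur.
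\end{abstract}

\section{Introduction}
\label{sec:intro}

Polymatroidal service markets can be cleared greedily, priced by Vickrey--Clarke--Groves (VCG) payments and run as clinching auctions. Lov\'en et al.~\cite{loven2026trilemma} study when the operator of such a market can be trusted. On the supply side of their model, an \emph{integrator} offers the marketplace an \emph{exposure}: a polymatroid contained in the set of demands that its infrastructure can carry. They observe that two crossing capacity constraints are enough for no largest exposure to exist. Their companion paper shows that an inner exposure is always available, at a cost in welfare~\cite[Prop.~5]{loven2026architecture}. This paper asks how large that cost is when the exposure is chosen as well as possible, and whether the capacitated networks that generate the polymatroids of~\cite{loven2026trilemma} are rich enough to attain it. For two hierarchies of constraints the answer is the following (\cref{thm:main,thm:routed}).

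\begin{quote}
\emph{With $n$ divisible slices, two hierarchies of capacity constraints and independent values with a known prior, the best polymatroidal exposure loses a factor $n^{1/4}$ of expected welfare in the worst case, and the best exposure realised by a flow network loses a factor $n^{1/3}$. Both rates are tight up to logarithmic factors.}
\end{quote}

As a running example, let each slice use a server and a backhaul link. Servers are grouped into racks and sites, and links into an aggregation tree, with a capacity at every group. Either hierarchy alone defines a polymatroid, but their intersection need not. In the simplest case there are $N$ unit servers, $N$ unit links and one slice for each server--link pair, so the deliverable set is the bipartite matching polytope. For a suitable i.i.d.\ regular prior on this market, a posted price collects revenue of order $N^2$, while no exposure has welfare above order $N^{3/2}$ (\cref{cor:posted}).

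Milgrom~\cite{milgrom2017} proposed replacing a feasibility constraint by a matroid inside it, and measured the replacement by its worst performance on a prescribed family of sets; see also~\cite{devries2020,devries2024}. Here the integrator knows the prior, is judged only in expectation, and may use any real-valued polymatroid, which covers every lottery over inner matroids. Our contributions are:

\begin{enumerate}
\item \emph{(The cost of exposure.)} For two hierarchies with arbitrary capacities, every independent prior admits an exposure within a factor $O((n\log n)^{1/4})$ of optimal welfare. For some i.i.d.\ regular prior, every exposure loses $\Omega(n^{1/4})$ (\cref{thm:main}).
\item \emph{(Networks are polynomially weaker.)} For fixed $t\ge2$ hierarchies and independent priors, the worst-case cost of the best network exposure is $n^{(t-1)/(2t-1)}$ up to one logarithm. A tree of depth two attains the upper bound (\cref{thm:routed}). On some markets with two hierarchies, an abstract polymatroid beats every network by a factor $\Omega(n^{1/6}/\log n)$ (\cref{cor:separation}).
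\item \emph{(When exposure is cheap.)} A family of unit-capacity markets on simple bipartite graphs has bounded cost under all independent priors if and only if it has bounded degeneracy (\cref{thm:degeneracy}).
\end{enumerate}

\cref{tab:results} lists the worst-case bounds, and \cref{rem:scope} collects their scope conditions. \cref{sec:background} gives the background, \cref{sec:cost} the results and proofs, and \cref{sec:discussion} related work and limitations.

\begin{table}[t]
\centering
\caption{Worst-case welfare loss of the best exposure of $n$ slices under independent values.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Hierarchies & Exposures allowed & Lower bound & Upper bound\\
\midrule
$2$ & all polymatroids & $\Omega(n^{1/4})$ & $O((n\log n)^{1/4})$\\
$2$ & flow networks & $\Omega(n^{1/3}/\log n)$ & $O(n^{1/3})$\\
fixed $t\ge2$ & flow networks & $\Omega_t(n^{(t-1)/(2t-1)}/\log n)$ & $O_t(n^{(t-1)/(2t-1)})$\\
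unrestricted & flow networks & $\Omega(\sqrt n/\log^2 n)$ & $O(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}
\label{sec:background}

\subsection{Polymatroids and Routed Networks}

A \emph{rank function} on a finite set $E$ is a monotone submodular function $g:2^E\to\mathbb R_{\ge0}$ with $g(\emptyset)=0$. Its polymatroid is $P(g)=\{x\ge0: x(S)\le g(S)\text{ for all }S\subseteq E\}$, where $x(S)=\sum_{e\in S}x_e$. We write $g(e\mid S)=g(S\cup\{e\})-g(S)$. Logarithms are to base $2$.

\begin{proposition}[Greedy formula~\cite{edmonds1970}]
\label{prop:greedy}
For every rank function $g$ and every $v\in\mathbb R^E_{\ge0}$,
\[
\max_{x\in P(g)}v\cdot x=\int_0^\infty g(\{e:v_e>\theta\})\,d\theta .
\]
In particular, $\max_{x\in P(g)}x(S)=g(S)$.
\end{proposition}

A rank function is \emph{routed} if there is a finite directed network, whose nodes include $E$ and a separate root, in which $g(S)$ is the maximum flow from $S$ to the root. Arc capacities lie in $[0,\infty]$, and node capacities are covered by splitting nodes. Equivalently, $g(S)$ is the least capacity leaving a node set that contains $S$ and omits the root. This class contains every region of the routed reading of~\cite[\S2.1]{loven2026trilemma}.

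A \emph{partition} rank function has the form $g(S)=\sum_C a_C\one[S\cap C\ne\emptyset]$ for pairwise disjoint sets $C$ and numbers $a_C\ge0$. It is routed by a tree of depth two.

\subsection{Fork-Join Regions}

Under fork-join composition, a unit of a slice loads every service node above it~\cite{loven2026architecture,loven2026trilemma}. The deliverable set on the slices $E$ is then
\[
\F=\{x\in\mathbb R^E_{\ge0}: x(B)\le c_B\text{ for all }B\in\mathcal B\},
\]
where the \emph{blocks} $B\in\mathcal B$ cover $E$ and have capacities $c_B>0$. A family of sets is \emph{laminar} if any two members are nested or disjoint. We say that the region has \emph{width at most $t$} if $\mathcal B$ is a union of $t$ laminar families. Caps on single slices do not increase the width. At width one, $\F$ is itself a polymatroid.

A hypergraph $(V,E)$ defines a unit-capacity region whose slices are its edges and whose blocks are the non-empty stars $L_u=\{e:u\in e\}$. If it is $t$-partite, meaning that each edge has exactly one vertex in each of $t$ parts, the width is at most $t$. For a bipartite graph the region is the convex hull of the matchings. Parallel edges are allowed unless the graph is called simple. For $U\subseteq V$ we write $L(U)=\bigcup_{u\in U}L_u$, and $i(U)$ for the number of edges with all their vertices in $U$.

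\section{The Cost of Exposure}
\label{sec:cost}

\subsection{Exposure Model}

A \emph{market} is a fork-join region with one agent per slice. Agent $e$ values $x_e$ units at $v_ex_e$. The values $v_e\ge0$ are independent, have finite means, and are not all almost surely zero. The optimal welfare is $W(\F)=\E\max_{x\in\F}v\cdot x$.

\begin{definition}[Exposure and its cost]
Following~\cite[\S3.5]{loven2026trilemma}, an \emph{exposure} is a rank function $g$ with $P(g)\subseteq\F$, chosen before the values are drawn. Its welfare is $W(g)=\E\max_{x\in P(g)}v\cdot x$, which VCG on $P(g)$ attains. The \emph{cost of exposure} of the market is
\[
\CoE=\frac{W(\F)}{\sup_g W(g)},
\]
with the supremum over all exposures. Restricting it to routed exposures defines $\CoE^{\rt}$.
\end{definition}

By \cref{prop:greedy}, $g$ is an exposure if and only if $g(B)\le c_B$ for every block, and $W(g)$ is linear in $g$. A lottery over exposures therefore has the same welfare as its average, which is again an exposure.

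\subsection{Two Hierarchies}

\begin{theorem}[Cost of exposure at width two]
\label{thm:main}
There are absolute constants $c,C>0$ such that, for every $n\ge2$:
\begin{enumerate}
\item[(i)] some market of width at most two with at most $n$ slices, unit capacities and i.i.d.\ regular values with positive density on an interval has $\CoE\ge c\,n^{1/4}$;
\item[(ii)] every market of width at most two with at most $n$ slices has $\CoE\le C(n\log n)^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
\label{rem:scope}
The upper bounds in \cref{thm:main,thm:routed} use independence, an exposure that depends on the prior, and fractional capacities. They are existence statements, and we claim no efficient algorithm. The lower bounds apply in particular to integral exposures and to exposures chosen without the prior. Throughout, the exposure is chosen to maximise welfare, so an integrator with another objective loses at least as much.
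\end{remark}

The lower bound rests on the following observation. The marginal ranks along a star add up to at most one. A small sample of the other vertices' stars therefore leaves the typical edge with little marginal rank.

\begin{lemma}[Sampling]
\label{lem:sampling}
Let $g$ be an exposure of the unit-capacity region of a simple bipartite graph $(V,E)$.
\begin{enumerate}
\item[(a)] If $Z\subseteq V$, $S\subseteq E$ and $T_e\subseteq L(Z)$ for each $e\in S$, then $g(S)\le|Z|+\sum_{e\in S}g(e\mid T_e)$.
\item[(b)] Order $V$, and call the earlier endpoint of an edge its head and the other its tail. Let $Z$ contain each vertex independently with probability $\varphi>0$. Let $T_e$ consist of the edges that share the tail of $e$ and whose heads lie in $Z$ and precede the head of $e$. Then $\sum_e\E\, g(e\mid T_e)\le|V|/\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), monotonicity and submodularity give $g(S)\le g(L(Z))+\sum_{e\in S}g(e\mid L(Z))$. The first term is at most $|Z|$, and $g(e\mid L(Z))\le g(e\mid T_e)$.

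For (b), fix a vertex $u$. The edges with tail $u$ have distinct heads. The sum of $\one[\text{head of }e\in Z]\,g(e\mid T_e)$ over these edges telescopes to the rank of a subset of $L_u$, so it is at most $1$. Each indicator has mean $\varphi$ and is independent of the corresponding $T_e$. Take expectations and sum over $u$.
\end{proof}

For the upper bound we first remove the values, the capacities and the depth of the hierarchies from the problem.

\begin{definition}[Pattern and scheme]
A \emph{$t$-pattern} is a $t$-partite hypergraph $(V,E)$ with \emph{masses} $q_e\ge0$ such that $q(L_u)\le1/(4t)$ for every vertex $u$. Let $R$ contain each edge $e$ independently with probability $q_e$.

A \emph{scheme} on $X\subseteq E$ consists of a random rank function $g$ on $X$, with finitely many realisations and independent of $R$, and a vector $x=x(g,R)\in P(g)$ such that $\E[x_e\mid e\in R]\ge1$ for each $e\in X$ with $q_e>0$. Its \emph{load} at $u$ is the largest value of $g(L_u\cap X)$ over the realisations. It is a \emph{partition scheme} if every realisation is a partition rank function.
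\end{definition}

Schemes on disjoint edge sets combine by direct sum, with load at most the sum of their loads. We will also use the following consequence of the mass bound:
\begin{equation}
\label{eq:conflict}
\Pr[\text{some edge of }R\setminus\{e\}\text{ meets }e]\le1/4\qquad\text{for every edge }e.
\end{equation}
This event is independent of whether $e\in R$.

\begin{lemma}[Reduction to patterns]
\label{lem:reduction}
Suppose that every $t$-pattern with at most $n$ edges has a scheme on all its edges with loads at most $K$. Then every market of width at most $t$ with at most $n$ slices has an exposure with $W(g)\ge W(\F)/(80tK)$. If the schemes are partition schemes, $g$ can be taken to be a partition rank function.
\end{lemma}

\begin{proof}
\emph{Ex-ante bound.} Write $v_e=\psi_e(\xi_e)$, with $\psi_e$ non-increasing and the $\xi_e$ independent and uniform on $(0,1)$. The function $\Phi_e(p)=\int_0^p\psi_e$ is concave and vanishes at $0$. Let $x^*$ be an optimal allocation in $\F$, and put
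\[
y=\E x^*\in\F,\qquad r_e=\min_{B\ni e}c_B,\qquad p_e=y_e/r_e .
\]
The variable $x_e^*/r_e$ lies in $[0,1]$ and has mean $p_e$. Among such variables, $\one[\xi_e\le p_e]$ has the largest expected product with $v_e$. Hence
\begin{equation}
\label{eq:exante}
W(\F)\le\sum_e r_e\Phi_e(p_e).
\end{equation}
Set $q_e=p_e/(8t)$ and $R=\{e:\xi_e\le q_e\}$. Concavity gives $\Phi_e(q_e)\ge\Phi_e(p_e)/(8t)$.

\emph{The patterns.} For $j\in\mathbb Z$ let $E_j=\{e:2^j\le r_e<2^{j+1}\}$. For each of the $t$ laminar families, order $E$ so that the blocks of that family are intervals. Scan $E_j$ in this order and cut it into consecutive groups, closing a group as soon as its mass reaches $1/(8t)$. Since $q_e\le1/(8t)$, every group has mass at most $1/(4t)$. Take the groups as vertices, and let each slice of $E_j$ be the edge joining its $t$ groups. This is a $t$-pattern. Let $(g_j,x^j)$ be its scheme, with the $g_j$ drawn independently of the values, and define
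\[
g(S)=\frac1{5K}\sum_j2^j\,g_j(S\cap E_j).
\]

\emph{Feasibility.} Fix a block $B$, and consider the groups of $E_j$ formed for its family. All the groups that $B$ meets, apart from the first and last, lie inside $B$ and have mass at least $1/(8t)$. So $B$ meets at most $8t\,q(B\cap E_j)+2$ groups. It meets none unless $2^j\le c_B$. For every realisation of $g$,
\[
g(B)\le\frac15\sum_{j:\,2^j\le c_B}2^j\bigl(p(B\cap E_j)+2\bigr)\le\frac{y(B)+4c_B}{5}\le c_B .
\]

\emph{Welfare.} Allocate $2^jx^j_e/(5K)\ge r_ex_e^j/(10K)$ to each $e\in E_j$. This vector lies in $P(g)$. Conditional on $e\in R$, the value $v_e$ is independent of $(g_j,R)$, so $\E[v_ex_e^j]\ge\Phi_e(q_e)$. The expected welfare is at least $\sum_er_e\Phi_e(q_e)/(10K)$, which is at least $W(\F)/(80tK)$ by \eqref{eq:exante}. Some realisation of $g$ does as well as this average.
\end{proof}

We need two kinds of scheme. The first suits edge sets of small total mass, however dense they are.

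\begin{lemma}[Colouring]
\label{lem:colouring}
Let $X$ be an edge set of mass $m=q(X)$ in a $t$-pattern, and let $Q=1+\lfloor(4m)^{1/t}\rfloor$. Then $X$ has a partition scheme with load at most $2Q^{t-1}$ at the vertices that $X$ meets and zero elsewhere. For $t=2$ the load is at most $2+4\sqrt m$.
\end{lemma}

\begin{proof}
Colour the vertices independently and uniformly with $Q$ colours. Let $g(S)$ be $2Q^{t-1}$ times the number of colours in which some edge of $S$ is monochromatic. A star contributes at most one colour, which gives the load bound.

Set $x_e=2Q^{t-1}$ if $e$ is the only monochromatic edge of its colour in $R\cap X$, and $x_e=0$ otherwise. Then $x\in P(g)$. An edge $e$ is monochromatic with probability $Q^{1-t}$. Condition on this event and on $e\in R$. Another edge of $R$ meets $e$ with probability at most $1/4$, by \eqref{eq:conflict}. Some edge of $R\cap X$ disjoint from $e$ is monochromatic in the same colour with probability at most $mQ^{-t}\le1/4$. Thus $\E[x_e\mid e\in R]\ge1$.
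\end{proof}

\paragraph*{Worked example.} In the running example, colour the $N$ servers and $N$ links with $Q=\lceil\sqrt N\rceil$ colours. Sell a slice only if its server and link have the same colour, and sell one unit per colour. Let $g$ be this exposure averaged over colourings. A matching $M$ has $|M|\le Q^2$, so
\[
g(M)=Q\bigl(1-(1-Q^{-2})^{|M|}\bigr)\ge|M|/(2Q).
\]
The same holds for every subset of $M$, so $\one_M/(2Q)\in P(g)$. Hence $\CoE\le2\lceil\sqrt N\rceil$ on $K_{N,N}$ for every prior.

\medskip
The second kind of scheme suits graphs without small dense subgraphs, even when the total mass is large. It is a rank-function form of the truncated counting construction of Balcan and Harvey~\cite{balcan2018}. We prove the version we need. For vertex budgets $K_u$, write $K(U)=\sum_{u\in U}K_u$.

\begin{lemma}[Truncated count]
\label{lem:count}
Let $(V,X)$ be a bipartite graph, let $K_u\ge2$ for all $u\in V$, and let $\mu>0$. Suppose that
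\[
i(U)\le K(U)/2\qquad\text{whenever }K(U)\le4\mu .
\]
Then there is a rank function $g$ on $X$ such that $g(L_u)\le K_u$ for every $u$, and $\one_M\in P(g)$ for every matching $M$ with $|M|\le\mu$.
\end{lemma}

\begin{proof}
Call $U\subseteq V$ \emph{small} if $K(U)\le2\mu$. Define
\[
\Psi(U,S)=K(U)-i(U)+|S\setminus L(U)|,\qquad
g(S)=\min\Bigl\{\mu,\ \min_{U\text{ small}}\Psi(U,S)\Bigr\}.
\]
The function $g$ is monotone and non-negative, and $g(\emptyset)=0$.

The function $\Psi$ is jointly submodular in $(U,S)$. Indeed, $K(U)$ is modular, and each edge contributes $-ab+z(1-a)(1-b)$, where $a,b$ indicate whether its endpoints lie in $U$ and $z$ whether it lies in $S$. The three mixed second differences of this expression are $z-1$, $b-1$ and $a-1$, and none is positive.

We now check that $g(S_1)+g(S_2)\ge g(S_1\cup S_2)+g(S_1\cap S_2)$. If one term on the left equals $\mu$, this follows from $g\le\mu$ and monotonicity. Otherwise take small minimisers $U_1,U_2$. Then
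\[
g(S_1)+g(S_2)\ge\Psi(U_1\cup U_2,S_1\cup S_2)+\Psi(U_1\cap U_2,S_1\cap S_2).
\]
The intersection $U_1\cap U_2$ is small, so the last term is at least $g(S_1\cap S_2)$. If $U_1\cup U_2$ is small, the other term is at least $g(S_1\cup S_2)$. If it is not, then $2\mu<K(U_1\cup U_2)\le4\mu$, and the hypothesis makes that term at least $K(U_1\cup U_2)/2>\mu\ge g(S_1\cup S_2)$.

For a star, use $U=\{u\}$ if this set is small. Otherwise $g(L_u)\le\mu<K_u$. For a matching $M$ and a small $U$,
\[
|M\cap L(U)|\le|U|\le K(U)/2\le K(U)-i(U),
\]
so $\Psi(U,M)\ge|M|$. If $|M|\le\mu$, then $g(S)\ge g(M\cap S)\ge|M\cap S|$ for every $S$, since $M\cap S$ is also a matching.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Step~1 proves (i). Steps~2--5 prove (ii) by splitting an arbitrary $2$-pattern into parts to which \cref{lem:colouring} or \cref{lem:count} applies.

\textbf{Step 1 (The lower bound).} Take $K_{N,N}$ with $N=\lfloor\sqrt n\rfloor$, and i.i.d.\ values with
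\[
\Pr[v_e>\theta]=\frac{N-\theta}{N(1+\theta)}\qquad(0\le\theta\le N).
\]
The density $(N+1)/(N(1+\theta)^2)$ is positive. The virtual value $(\theta^2+2\theta-N)/(N+1)$ is increasing, so the prior is regular.

An edge has value above $N/2$ with probability $1/(N+2)$. Those edges above $N/2$ that meet no other such edge form a matching. Therefore
\begin{equation}
\label{eq:posted}
W(\F)\ge\frac N2\cdot\frac{N^2}{N+2}\Bigl(1-\frac1{N+2}\Bigr)^{2N-2}\ge\frac{N^2}{6}\exp(-2)\ge\frac{N^2}{45}.
\end{equation}

Let $g$ be any exposure, and let $S$ contain each edge independently with probability $p>0$. Apply \cref{lem:sampling} with $\varphi=\sqrt p$ and $Z$ independent of $S$. This gives $\E g(S)\le2N\varphi+2Np/\varphi=4N\sqrt p$. Since $\Pr[v_e>\theta]\le1/(1+\theta)$, \cref{prop:greedy} yields
\begin{equation}
\label{eq:cap}
W(g)\le\int_0^N\frac{4N}{\sqrt{1+\theta}}\,d\theta\le8N^{3/2}.
\end{equation}
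Hence $\CoE\ge\sqrt N/360$.

\textbf{Step 2 (Mass classes).} Put $k=(n\log n)^{1/4}$, and fix a $2$-pattern with at most $n$ edges. By \cref{lem:reduction}, it suffices to find a scheme with loads $O(k)$. For each $d\in\{1,2,4,\dots\}$ with $d\le k^2$, let
\[
X_d=\{e:1/(2d)<q_e\le1/d\},\qquad n_d=|X_d|,\qquad \deg_d(u)=|L_u\cap X_d| .
\]
There are $J=O(\log n)$ classes, and
\begin{equation}
\label{eq:share}
\sum_d\deg_d(u)/d\le2q(L_u)\le1/4 .
\end{equation}
An edge outside these classes has mass below $1/k^2$. \cref{lem:colouring} serves all such edges together with load at most $2+4\sqrt n/k$.

\textbf{Step 3 (Dense pieces).} Fix a non-empty class $X_d$, and set
\[
\mu=1+4n_d/d,\qquad K_u=2+2k\deg_d(u)/d .
\]
For $Y\subseteq X_d$, let $V(Y)$ be the set of its endpoints. Call $Y$ \emph{dense} if $K(V(Y))\le4\mu$ and $|Y|>K(V(Y))/2$. Repeatedly remove an inclusion-minimal dense set, called a \emph{piece}, until none remains.

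Every proper subset $Y'$ of a piece $Y$ satisfies $|Y'|\le K(V(Y'))/2$. Deleting one edge from $Y$ shows that $|Y|\le2\mu+1$. Deleting the edges at a vertex $u\in V(Y)$ shows that
\[
|Y|-|Y\cap L_u|\le\frac{K(V(Y))-K_u}{2}<|Y|-\frac{K_u}2 .
\]
Thus a piece that meets $u$ uses more than $k\deg_d(u)/d$ of its $\deg_d(u)$ edges, and at most $d/k$ pieces meet $u$.

Each piece has mass at most $(2\mu+1)/d\le3+8n_d/d^2$. \cref{lem:colouring} serves it with load at most $9+12\sqrt{n_d}/d$ on its own vertices. The pieces of the class together put load at most $9d/k+12\sqrt{n_d}/k$ on any vertex.

\textbf{Step 4 (The sparse remainder).} The remaining set $X'\subseteq X_d$ has no dense subset, so it satisfies the hypothesis of \cref{lem:count}. Let $g$ be the resulting rank function. If $|R\cap X'|\le\mu$, let $M$ consist of the edges of $R\cap X'$ that meet no other edge of $R$. Otherwise let $M=\emptyset$. In both cases $2\cdot\one_M\in P(2g)$.

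Condition on $e\in R\cap X'$. The number of other edges in $R\cap X'$ has mean at most $n_d/d$. By Markov's inequality it exceeds $\mu-1$ with probability at most $1/4$. Together with \eqref{eq:conflict}, this shows that $e\in M$ with probability at least $1/2$. So $(2g,2\cdot\one_M)$ is a scheme on $X'$, with load at most $2K_u=4+4k\deg_d(u)/d$.

\textbf{Step 5 (Total load).} Combine all the schemes. We have $\sum_dd\le2k^2$, and $\sum_d\sqrt{n_d}\le\sqrt{Jn}$ by Cauchy--Schwarz. With \eqref{eq:share}, the load at each vertex is at most
\[
\Bigl(2+\frac{4\sqrt n}{k}\Bigr)+\Bigl(18k+\frac{12\sqrt{Jn}}{k}\Bigr)+(4J+k)=O(k).\qedhere
\]
\end{proof}

On the lower-bound market, neither truthfulness nor operator credibility forces the loss. As in~\cite{akbarpour2020,loven2026trilemma}, a sealed-bid mechanism is \emph{credible} if the operator cannot raise its revenue by a feasible outcome that each agent, seeing only its own bid, allocation and payment, could attribute to honest execution.

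\begin{corollary}[A posted price can beat every exposure]
\label{cor:posted}
On the market of Step~1, every individually rational mechanism that allocates inside an exposure has expected revenue at most $8N^{3/2}$. A sealed-bid, dominant-strategy truthful, individually rational and credible mechanism on $\F$ has expected revenue at least $N^2/45$.
\end{corollary}

\begin{proof}
Individual rationality bounds expected revenue by expected welfare, so \eqref{eq:cap} gives the first claim. For the second, post the price $N/2$ and serve a maximum matching of the agents who accept, chosen as a function of the accepting set. Accepting exactly when $v_e\ge N/2$ is dominant, and the calculation in \eqref{eq:posted} bounds the revenue. An honest outcome for an agent is either nothing at no charge or, if it accepted, one unit at price $N/2$. No feasible combination of these outcomes earns more than a maximum matching.
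\end{proof}

\subsection{Routed Exposures}

Colouring produces networks, but the truncated count is defined only by a formula. The next theorem shows that no network can replace it.

\begin{theorem}[Cost of routed exposure]
\label{thm:routed}
Let $n\ge64$, $t\ge2$ and $d=n^{(t-1)/(2t-1)}$. There are an absolute constant $c>0$ and constants $C_t$ depending only on $t$ such that:
\begin{enumerate}
\item[(i)] some market of width at most $t$ with $n$ slices, unit capacities and i.i.d.\ values in $\{0,1\}$ has $\CoE^{\rt}\ge c\,d/(t^2+t\log n)$;
\item[(ii)] every market of width at most $t$ with at most $n$ slices has a partition exposure with welfare at least $W(\F)/(C_td)$;
\item[(iii)] every market with at most $n$ slices has $\CoE^{\rt}\le5\sqrt n$, and some such market has $\CoE^{\rt}\ge c\sqrt n/\log^2n$.
\end{enumerate}
\end{theorem}

A routed exposure comes with a cut for every block, and these cuts carry information that the rank function alone does not. The following lemma recombines them into one cheap cut for a random set of slices.

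\begin{lemma}[Recombining cuts]
\label{lem:cuts}
Let $(V,E)$ be a $t$-partite hypergraph, $s\ge1$ an integer and $\beta>0$. Suppose that $i(U)\le\beta|U|$ whenever $|U|\le4s$. Let $R$ contain each edge independently with probability $q$. Then every routed exposure $g$ of the unit-capacity region satisfies
\[
\E\,g(R)\le|V|\,(1/s+8\beta q).
\]
\end{lemma}

\begin{proof}
\emph{(i) A monotone closure.} For $\kappa\in[2\beta,4\beta]$, the function $h_\kappa(U)=\kappa|U|-i(U)$ is submodular. For $Y\subseteq V$ with $|Y|\le s$, define
\[
H_\kappa(Y)=\min\{h_\kappa(U):Y\subseteq U\subseteq V,\ |U|\le4s\}.
\]
A minimiser satisfies $\kappa|U|/2\le h_\kappa(U)\le\kappa|Y|$, so $|U|\le2|Y|$.

Let $Y'\subseteq Y$ have minimisers $U'$ and $U$. Then $U\cup U'$ is admissible for $Y$, and $U\cap U'$ is admissible for $Y'$. By submodularity both are minimisers. Taking $Y'=Y$ shows that there is a largest minimiser, which we denote by $\mathrm{cl}_\kappa(Y)$. The general case shows that $\mathrm{cl}_\kappa$ is monotone. Also $\mathrm{cl}_\kappa(\emptyset)=\emptyset$.

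\emph{(ii) Deleting a vertex removes few edges from the closure.} Let $Y'=Y\setminus\{u\}$ for some $u\in Y$, and put
\[
D(\kappa)=H_\kappa(Y)-H_\kappa(Y'),\qquad a(\kappa)=|\mathrm{cl}_\kappa(Y)|-|\mathrm{cl}_\kappa(Y')|\ge0 .
\]
We have $D(\kappa)\ge0$. Since $\mathrm{cl}_\kappa(Y')\cup\{u\}$ is admissible for $Y$, we also have $D(\kappa)\le\kappa$.

As a function of $\kappa$, $H_\kappa(Y)$ is a minimum of finitely many affine functions. Its derivative is $|\mathrm{cl}_\kappa(Y)|$ at all but finitely many points, and likewise for $Y'$. Hence
\[
\int_{2\beta}^{4\beta}a(\kappa)\,d\kappa=D(4\beta)-D(2\beta)\le4\beta .
\]
For $\kappa$ uniform on $[2\beta,4\beta]$ we obtain $\E a(\kappa)\le2$, and so
\begin{equation}
\label{eq:stable}
\E\bigl[i(\mathrm{cl}_\kappa(Y))-i(\mathrm{cl}_\kappa(Y'))\bigr]=\E[\kappa a(\kappa)-D(\kappa)]\le8\beta .
\end{equation}

\emph{(iii) A random marking.} Draw $\kappa$ as above and $\sigma$ uniformly from $\{1,\dots,s\}$, independently of each other and of $R$. Call $Y\subseteq V$ \emph{marked} if $|Y|\ge\sigma$, or if $|Y|<\sigma$ and $\mathrm{cl}_\kappa(Y)$ contains an edge of $R$. Supersets of marked sets are marked. The empty set is unmarked, and every set containing an edge of $R$ is marked.

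Suppose that $Y$ is marked and $Y\setminus\{u\}$ is not. Then either $\sigma=|Y|$, or $|Y|<\sigma$ and some edge of $R$ lies inside the closure of $Y$ but not inside that of $Y\setminus\{u\}$. By \eqref{eq:stable}, this has probability at most $\lambda=1/s+8\beta q$. For arbitrary sets $Y,Y'$, if $Y'$ is unmarked then so is $Y\cap Y'$. Deleting the elements of $Y\setminus Y'$ one at a time gives
\begin{equation}
\label{eq:lipschitz}
\Pr[Y\text{ is marked and }Y'\text{ is not}]\le\lambda\,|Y\setminus Y'| .
\end{equation}

\emph{(iv) The cut.} Fix a network that realises $g$. For each $u\in V$, the bound $g(L_u)\le1$ provides a node set $A_u$ that contains $L_u$, omits the root, and has outgoing capacity at most $1$. Give each network node $z$ the label $\ell(z)=\{u\in V:z\in A_u\}$. Summing the capacities of these cuts, with $\infty\cdot0=0$, gives
\begin{equation}
\label{eq:labels}
\sum_{\text{arcs }(z,z')}\mathrm{cap}(z,z')\,|\ell(z)\setminus\ell(z')|\le|V| .
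\end{equation}
The root has the empty label, and the label of a slice $e$ contains all the vertices of $e$. So the set of nodes with marked labels contains $R$ and omits the root. Its outgoing capacity is at least $g(R)$. By \eqref{eq:lipschitz} and \eqref{eq:labels}, the expectation of that capacity is at most $\lambda|V|$.
\end{proof}

\begin{proof}[Proof of \cref{thm:routed}]
\textbf{Step 1 (A locally sparse market).} Note that $d\ge4$. Put
\[
N=\lceil n/d\rceil,\qquad s=\lfloor d/4\rfloor,\qquad q=\frac{N}{4tn},\qquad\beta=\max\{6,\log(4tN)\}.
\]
Then $s\ge d/8$, $q\le1/(2td)$ and $N^t\ge nd^{t-1}$. Take $t$ parts of $N$ vertices. Draw $n$ independent edges, each choosing a vertex in every part uniformly and independently.

For a set $U$ of size $j$, the count $i(U)$ is binomial with mean at most $n(j/N)^t$. By Chernoff's bound, a binomial variable is at least $a$ with probability at most $2^{-a}$ whenever $a$ is at least six times its mean. Hence
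\begin{equation}
\label{eq:sparse}
i(U)\le|U|\max\bigl\{\beta,\ 6n|U|^{t-1}/N^t\bigr\}\qquad\text{for all }U,
\end{equation}
except with probability at most $\sum_{j\ge1}(tN)^j2^{-\beta j}\le1/3$.

The number of ordered pairs of distinct edges that meet has mean at most $tn^2/N$. It is at most $2tn^2/N$ with probability at least $1/2$. Fix a hypergraph with this property and with \eqref{eq:sparse}. For $|U|\le4s\le d$, \eqref{eq:sparse} reduces to $i(U)\le\beta|U|$.

\textbf{Step 2 (The lower bounds).} Let each value be $1$ with probability $q$ and $0$ otherwise. Serving the edges of value $1$ that meet no other such edge gives
\[
W(\F)\ge qn-2q^2tn^2/N=N/(8t).
\]
By \cref{prop:greedy} and \cref{lem:cuts}, every routed exposure has $W(g)\le N(8t+4\beta)/d$. Thus $\CoE^{\rt}\ge d/(64t^2+32t\beta)$, which proves (i). For $t=\lceil\log n\rceil$ we have $d=n^{1/2-1/(4t-2)}\ge\sqrt n/2$, which proves the lower bound in (iii).

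\textbf{Step 3 (The upper bound at width $t$).} Consider a $t$-pattern with at most $n$ edges. On the edges with $q_e>1/d$, use the rank function $|S|$ and allocate one unit to every edge. This is a partition scheme with load at most $d$. The other edges have total mass at most $n/d$, so \cref{lem:colouring} serves them with load $O_t((n/d)^{(t-1)/t})=O_t(d)$. \cref{lem:reduction} gives (ii).

\textbf{Step 4 (The upper bound at any width).} Use the notation of \eqref{eq:exante}, which does not depend on the width. Split its right-hand side as $W_1+W_2$, where $W_1$ collects the slices with $p_e\ge1/\sqrt n$.

The partition exposure $g_1(S)=y(S)$ has welfare $\sum_er_ep_e\Phi_e(1)\ge W_1/\sqrt n$.

The function $g_2(S)=\max_{e\in S}r_e$, with $g_2(\emptyset)=0$, is also an exposure. It is routed by a path that visits the slices in increasing order of $r_e$ and ends at the root, with capacity $r_e$ on the arc leaving $e$. Call $e$ active if $p_e<1/\sqrt n$ and $\xi_e\le p_e/(2\sqrt n)$. The activation probabilities sum to at most $1/2$. Allocating $r_e$ to $e$ whenever it is the only active slice gives $W(g_2)\ge W_2/(4\sqrt n)$, by concavity of $\Phi_e$.

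Hence $W(\F)\le5\sqrt n\max\{W(g_1),W(g_2)\}$.
\end{proof}

\begin{corollary}[Separation on a single market]
\label{cor:separation}
For all large $n$, some market of width two with $n$ slices, unit capacities and i.i.d.\ values has $\CoE\le10n^{1/6}$ and $\CoE^{\rt}=\Omega(n^{1/3}/\log n)$.
\end{corollary}

\begin{proof}
Take the market of Steps~1--2 with $t=2$, so that $d=n^{1/3}$. Set $\mu=N$, and give every vertex the budget $K_0=10\sqrt d$, which exceeds $2\beta$ for large $n$. If $K_0|U|\le4N$, then $6n|U|/N^2\le24d/K_0\le K_0/2$. So \eqref{eq:sparse} implies the hypothesis of \cref{lem:count}. Let $g$ be the resulting rank function. Every matching has at most $N$ edges, so $\F\subseteq P(g)$. Since $g/K_0$ is an exposure, $\CoE\le K_0$.
\end{proof}

\subsection{When Exposure Is Cheap}

The bounds so far depend only on the size and width of the market. For a fixed graph, sparsity decides whether the cost is bounded. The \emph{degeneracy} of a graph is the largest minimum degree of any of its subgraphs.

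\begin{theorem}[Degeneracy]
\label{thm:degeneracy}
Let $G$ be a simple bipartite graph of degeneracy $\Delta\ge1$, with unit capacities. Let $\CoE(G)$ be the supremum of the cost of exposure over independent priors. Then
\[
\sqrt\Delta/16\le\CoE(G)\le\Delta+1,
\]
and a single partition exposure meets the upper bound for all priors. For every $\Delta\ge2$, some such graph has $\CoE(G)\le2\lceil\sqrt\Delta\rceil$, and some such graph has $\CoE(G)\ge\Delta/10$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Upper bound).} Order the vertices so that each has at most $\Delta$ later neighbours, and assign each edge to its later endpoint. Let $g(S)$ be the number of vertices to which an edge of $S$ is assigned, divided by $\Delta+1$. The edges of a star are assigned to at most $\Delta+1$ vertices, so $g$ is an exposure. The edges assigned to one vertex lie in its star, so $x/(\Delta+1)\in P(g)$ for every $x\in\F$.

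\textbf{Step 2 (Lower bound).} Pass to a subgraph $(V,E)$ of minimum degree $\Delta$, giving all other slices value zero. Order $V$ by decreasing degree in this subgraph, and let $w_e$ be the degree of the head of $e$. Let $v_e$ equal $w_e$ with probability $1/(4w_e)$, and zero otherwise. These probabilities sum to at most $1/4$ at each vertex. An edge of positive value therefore meets no other such edge with probability at least $1/2$, and $W(\F)\ge|E|/8$.

Take $Z$ and $T_e$ from \cref{lem:sampling}(b), independently of the values, and put $Z_\theta=\{u\in Z:\deg u>\theta\}$. If $v_e>\theta\ge0$, then $T_e\subseteq L(Z_\theta)$, because earlier heads have degree at least $w_e$. Apply \cref{lem:sampling}(a) at each level $\theta$ and integrate. For every exposure $g$,
\begin{equation}
\label{eq:levels}
W(g)\le\E\int_0^\infty|Z_\theta|\,d\theta+\frac14\sum_e\E\,g(e\mid T_e).
\end{equation}
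The right-hand side is at most $2\varphi|E|+|V|/(4\varphi)$. At $\varphi=\sqrt{|V|/(8|E|)}\le1/2$, this equals $\sqrt{2|E||V|}$. Since $|E|\ge\Delta|V|/2$, the cost is at least $\sqrt\Delta/16$.

\textbf{Step 3 (Both orders occur).} The worked example gives the bound $2\lceil\sqrt\Delta\rceil$ for $K_{\Delta,\Delta}$.

For the other extreme, join each word of length $\Delta$ over a $\Delta$-letter alphabet to its $\Delta$ proper prefixes, including the empty one. A prefix of length $j$ has degree $\Delta^{\Delta-j}\ge\Delta$, and a full word has degree $\Delta$. The degeneracy is therefore $\Delta$. Use the prior of Step~2 with the prefixes as heads, so that $W(\F)\ge|E|/8$.

This time let $Z_\theta$ be the set of prefixes of degree greater than $\Delta\theta$. Let $T_e$ consist of the edges from the word of $e$ to prefixes shorter than the head of $e$. Those prefixes have degree at least $\Delta w_e$. Hence $v_e>\theta$ again implies $T_e\subseteq L(Z_\theta)$, and \eqref{eq:levels} holds. Its integral equals $|E|/\Delta$. Its sum telescopes to at most $1$ at each of the $|E|/\Delta$ full words. So $W(g)\le5|E|/(4\Delta)$, and the cost is at least $\Delta/10$.
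\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Related Work}

\paragraph*{Inner approximation.} The notion of exposure and the fork-join regions come from Lov\'en et al.~\cite{loven2026trilemma,loven2026architecture}. The closest earlier idea is Milgrom's substitutability index~\cite{milgrom2017}. De Vries and Vohra~\cite{devries2020} compare it with the guarantee of the greedy algorithm, and de Vries, Raach and Vohra~\cite{devries2024} extend the approach to inner independence systems and inner polymatroids. Those guarantees are worst-case over objectives. We know of no earlier determination of the loss under independent priors, for polymatroids or for networks.

\paragraph*{Approximating set functions.} Pointwise approximation of one class of set functions by another is studied in~\cite{badanidiyuru2012,devanur2013}. Devanur et al.~\cite{devanur2013} note that~\cite{balcan2018,badanidiyuru2012} imply a gap of $\Omega(n^{1/3}/\log^2n)$ between monotone submodular functions and coverage functions. That gap rests on coverage functions having short approximate descriptions. \cref{lem:cuts} concerns flow networks of unbounded size and a single expected value. B\"ohm et al.~\cite{bohm2023} measure the distance of several optimisation problems from submodularity. Their matching problem takes the vertices of one side as the ground set and is exactly submodular, whereas our slices are the edges.

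\paragraph*{Techniques.} The bound \eqref{eq:exante} is the standard ex-ante relaxation~\cite{chawla2010,yan2011}. Our schemes resemble contention resolution schemes~\cite{chekuri2014}, except that the constraint itself is being designed. Cutting a laminar order into intervals follows Jaillet, Soto and Zenklusen~\cite{jaillet2013}. \cref{lem:sampling} is a chain-rule argument of the kind behind the entropy inequalities of Han and Shearer, and the construction in \cref{lem:count} is due to Balcan and Harvey~\cite{balcan2018}. The main new steps are the decomposition that makes their construction usable on every graph, and the stable closure that recombines cuts in \cref{lem:cuts}.

\subsection{Practical Implications}

Requiring a polymatroidal interface can cost far more than requiring truthfulness and credibility, as \cref{cor:posted} shows. In the unit-capacity graph markets of \cref{thm:degeneracy}, low degeneracy rules this out, and the exposure that achieves the guarantee needs no prior. At any fixed width, a more elaborate network exposure does not improve the worst-case exponent of a depth-two tree.

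\subsection{Limitations}

The results are asymptotic, the constants are not optimised, and we report no experiments. The logarithmic gaps in \cref{tab:results} remain. For width $t\ge3$ we determine the exponent only for routed exposures. For all polymatroids it lies between $1/4$ and $(t-1)/(2t-1)$. Lov\'en et al.\ leave open which exposure an integrator paid from VCG revenue would prefer. \cref{cor:posted} bounds what such an integrator can earn on one family of markets, but we do not identify its preferred exposure.

\subsection{Future Directions}

\emph{Greater width.} Does the exponent for all polymatroids stay at $1/4$ when $t\ge3$? The decomposition in \cref{thm:main} does not extend directly, because a piece that is dense in two parts may be scattered across a third. \emph{Computation.} Can the exponent $1/4$ be attained by an exposure whose rank function is constructed and evaluated in polynomial time? \emph{Linear rank functions.} Do scaled dimension functions of subspace arrangements attain the exponent of all polymatroids, or only that of networks?

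\section{Conclusion}

For divisible slices with independent values, one hierarchy of capacity constraints can be exposed without loss. A second hierarchy raises the worst-case welfare cost to $n^{1/4}$, and requiring the exposure to be a flow network raises it to $n^{1/3}$, both up to logarithms. On simple bipartite markets with unit capacities, bounded degeneracy is necessary and sufficient for a bounded cost under all independent priors.

\end{document}
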